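# When Can α-MMD Sample Selection Beat Random Sampling? A Sharp Threshold at 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representative and Diverse Sample Selection (RDSS), introduced by Shao et al., chooses $m$ of $n$ unlabeled points for annotation by minimizing a criterion called $\alpha$-MMD. It uses a Gaussian kernel with the median bandwidth and $\alpha=1-1/\sqrt m$. We ask how good the best subset must be before an efficient algorithm can be guaranteed to beat uniform random sampling on this criterion. For $m=o(n)$, the answer is a factor $1-1/e$. If some subset has squared $\alpha$-MMD below $1-1/e-\varepsilon$ times the random-sampling value, a deterministic polynomial-time algorithm beats random sampling by a constant factor, on every pool and in every dimension. With $1-1/e+\varepsilon$ instead, any constant-factor improvement is NP-hard. We determine the exact threshold for all scale mixtures of Gaussian kernels, all sampling fractions up to $1/2$, and all $\alpha=1-O(1/\sqrt m)$, including ordinary MMD. Our reduction also gives the optimal hardness constant for Euclidean vector balancing.

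## 1 Introduction

In semi-supervised learning with few labels, one must decide which points to annotate. The default is a uniform random subset. Shao et al. [1] instead minimize $\alpha$-MMD, which rewards both closeness to the pool and dissimilarity among the selected points. They report better accuracy than random sampling on several benchmarks.

Their optimization guarantee does not show an advantage over random sampling. Under an assumption on the pool, their greedy algorithm GKHR attains squared $\alpha$-MMD at most
$$(1-\alpha)^2\overline K+\frac{2(2+\log m)}{m+1},$$
where $\overline K$ is the average kernel value [1, Theorem 5.6]. A uniform subset already has expected value at most $(1-\alpha)^2\overline K+1/m$.

No advantage is possible on every pool, since all $m$-subsets of a regular simplex have the same value. The natural question is therefore conditional.

> Suppose the pool contains a subset that is much better than a random one. Can we efficiently find a subset that is at least somewhat better?

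We show that the answer changes at an explicit constant. With the kernel and tuning of [1] and $m=o(n)$, random sampling has expected squared $\alpha$-MMD $(1+o(1))/m$ on every pool. The change occurs when the optimum crosses $(1-1/e)/m$.

Our contributions are the following.

- We give a deterministic polynomial-time algorithm that beats random sampling by a constant factor whenever the optimum is below the threshold (Theorem 5.1). It needs no assumption on dimension, diameter or spectrum.
- We prove that the same task is NP-hard above the threshold (Theorem 5.2). In particular, the squared RDSS criterion is NP-hard to approximate within any constant factor below $e/(e-1)$.
- We prove that it is NP-hard to beat random signs in Euclidean vector balancing, even when a signing with sum zero exists (Theorem 5.3). This raises the constant in a theorem of Zhang [9] to its optimal value.

## 2 Related Work

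**Kernel herding and thinning.** Herding [2] and its variants have general squared-error bounds of order $1/m$, up to logarithms [3]. Kernel thinning [4] and low-rank thinning [5] improve greatly on random sampling when the dimension is small or the kernel spectrum decays quickly. Our only hypothesis is that a good subset exists.

**Hardness of subset selection.** Joshi et al. [6] proved that exact MMD subset selection is NP-hard for the linear kernel. Kirk [7] proved NP-hardness when the kernel is part of the input. Neither locates a threshold relative to random sampling.

Charikar, Newman and Nikolov [8] showed that zero discrepancy is hard to distinguish from a constant multiple of the worst-case bound. Zhang [9] proved that, for signed sums of vectors in the unit ball, covariance norm $0$ is hard to distinguish from some positive constant. The Gram–Schmidt walk always achieves covariance norm at most $1$ [10]. We know of no earlier sharp constant for this problem or for MMD subset selection.

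**Techniques.** Measuring advantage over a random solution follows Håstad and Venkatesh [11]. Our rounding is a variant of pipage rounding [12] and the cube method [13]. Our encoding of Label Cover by a subspace adapts reductions for quadratic programming [14, 15, 16]. El Karoui [17] showed that kernel matrices of high-dimensional random data behave like a linear kernel plus a multiple of the identity. The main step in our algorithmic analysis is to show that every pool on which the algorithm makes no progress has a similar structure.

## 3 Problem Setup

The pool is $x_1,\dots,x_n\in\mathbb R^d$, with $d$ arbitrary. The budget is $m\le n/2$, and $\alpha\le1$. Put
$$\rho=m/n,\qquad t=(1-\alpha)\sqrt m,\qquad \tau=(1-\alpha)m=t\sqrt m .$$
The interval for $\alpha$ recommended in [1] is $0<t\le1$, and the default there is $t=1$. Ordinary MMD is $t=0$.

Fix a probability measure $\nu$ on $(0,\infty)$ and let
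$$f(r)=\int e^{-sr}\,d\nu(s),\qquad k(x,x')=f\big(\|x-x'\|^2/\sigma^2\big).$$
Here $\sigma$ is the lower median of the distances $\|x_i-x_j\|$, $i<j$, and is assumed positive. By Schoenberg's theorem [18], these are the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension. We read the Gaussian kernel of [1] as $f(r)=e^{-r}$.

The function $f$ is analytic on $(0,\infty)$, with $f'<0$ and $r|f'(r)|\le1$. Write
$$\kappa_0=f(1),\qquad \kappa_1=-f'(1).$$

Let $\phi$ be the feature map, $\phi_i=\phi(x_i)$, and $K$ the kernel matrix. Put $\mu=\frac1n\sum_i\phi_i$ and $\overline K=\|\mu\|^2$. For $|S|=m$, the criterion of [1], squared and multiplied by $m^2$, is
$$J(S)=m^2\operatorname{MMD}^2_{k,\alpha}(\mathbf X_S,\mathbf X_n)=\Big\|\sum_{i\in S}\phi_i-\alpha m\mu\Big\|^2 .$$

Let $\mathrm{OPT}$ be the minimum of $J$ over $m$-subsets and $\mathrm{RAND}$ its average. The variance formula for sampling without replacement gives
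$$\mathrm{RAND}=\tau^2\overline K+(1-\overline K)\frac{m(n-m)}{n-1}
=m\big[t^2\overline K+(1-\rho)(1-\overline K)\big]+O(1).\tag{1}$$
Since $\kappa_0$ is a median of the off-diagonal entries of $K$, we have $\overline K\ge\kappa_0/2$ and $1-\overline K\ge(1-\kappa_0)/4$. Thus $\mathrm{RAND}=\Theta(m)$ for bounded $t$.

We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm.

## 4 Convex and Spectral Sample Selection

The algorithm builds a list of fractional selections, rounds each one, and keeps the best.

### 4.1 Quantification of Rounding Noise

Put $a=\|\mu\|$ and decompose
$$\phi_i=(a+\beta_i)\,\mu/a+u_i,\qquad u_i\perp\mu .$$
Then $\sum_i\beta_i=0$, $\sum_iu_i=0$, $|\beta_i|\le1$, and
$$\|u_i\|^2=1-\overline K-2a\beta_i-\beta_i^2\le1.\tag{2}$$
Let $B$ be the Gram matrix of the $u_i$ with its diagonal set to zero, so that $B\succeq-I$. Let $g_i=\frac1n\sum_j\langle u_i,u_j\rangle^2\in[0,1]$.

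On $\mathcal P_M=\{w\in[0,1]^n:\sum_iw_i=M\}$ define
$$\begin{aligned}
\Phi(w)&=\Big\|\sum_iw_iu_i\Big\|^2+\sum_i\|u_i\|^2w_i(1-w_i)=w^\top Bw+\sum_i\|u_i\|^2w_i,\\
\Psi(w)&=\Phi(w)+(\beta^\top w+\tau a)^2,\\
\Psi^+(w)&=\Psi(w)+\sum_i\|u_i\|^2(w_i-\rho)^2 .
\end{aligned}$$
For $|S|=m$ we have $\Psi(\mathbf 1_S)=J(S)$. The function $\Psi^+$ is a convex majorant of $\Psi$, and the two agree at $\rho\mathbf 1$.

**Lemma 4.1.** Given an integer $M\ge1$ and $w\in\mathcal P_M$, one can compute in polynomial time an $M$-set $S=\operatorname{Round}(w)$ with
$$\Phi(\mathbf 1_S)\le\Phi(w)+6\sqrt M,\qquad |\beta^\top(\mathbf 1_S-w)|\le3,\qquad |g^\top(\mathbf 1_S-w)|\le3 .$$

The proof is in Appendix A. In particular, if $w\in\mathcal P_m$ and $\Psi(w)=O(m)$, then
$$J(\operatorname{Round}(w))\le\Psi(w)+O(\sqrt m).\tag{3}$$

### 4.2 Sampling Algorithm

**Algorithm 1.**

1. Take a minimizer of $\Psi^+$ over $\mathcal P_m$ as the first candidate.
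2. For each $M=2m,\dots,n$, put $T=\operatorname{Round}(\frac Mn\mathbf 1)$ and $\lambda=m/M$. Let $B_T$ be the principal submatrix of $B$ on $T$. For each $j=0,\dots,M$:
   - Let $Z\subset\mathbb R^T$ be the span of the $j$ lowest eigenvectors of $B_T$, intersected with $\{\mathbf 1,\beta\}^\perp$.
   - Find a vertex $z$ of $Z\cap[-1,1]^T$.
   - Add the candidates $\lambda(\mathbf 1_T+z)$ and $\lambda(\mathbf 1_T-z)$.
3. Round every candidate and return the set with the least $J$. Call its value $\mathrm{ALG}$.

All candidates lie in $\mathcal P_m$, because $\lambda\le1/2$.

**Computational complexity.** There are $O(n^2)$ candidates. Each needs one linear or convex quadratic program and $O(n)$ eigenvector computations. We present the algorithm in exact arithmetic. The analysis tolerates additive errors $o(m)$ in the objective, so inverse-polynomial accuracy in $K$ and in these subroutines suffices.

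## 5 Theoretical Analysis

The threshold is
$$\boxed{\ \theta(\rho,t)=1-\frac{(1-\rho)\,\kappa_1}{t^2\kappa_0+(1-\rho)(1-\kappa_0)}\ }\tag{4}$$

### 5.1 Guarantee Below the Threshold

**Theorem 5.1.** Fix $f$, $t_{\max}<\infty$ and $\varepsilon>0$. There are $\delta>0$ and $m_0$ such that, for every pool, every $m_0\le m\le n/2$ and every $0\le t\le t_{\max}$,
$$\mathrm{OPT}\le(\theta(\rho,t)-\varepsilon)\,\mathrm{RAND}\quad\Longrightarrow\quad \mathrm{ALG}\le(1-\delta)\,\mathrm{RAND}.$$

Budgets below $m_0$ can be handled by enumeration.

The proof shows that if Algorithm 1 makes no progress, then most points of a representative sub-pool are close to an orthonormal system, after translation and scaling. On unit vectors with $\sigma^2=2$, the kernel expands as
$$k(x,x')=\kappa_0+\kappa_1\langle x,x'\rangle+(\text{terms of degree at least }2).$$
The higher-degree terms have total weight $1-\kappa_0-\kappa_1$, and on such a pool no subset can cancel them. Only the linear term can be saved, which gives the numerator in (4).

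### 5.2 Hardness Above the Threshold

The whole saving on the linear term can be hidden behind an NP-hard problem.

**Theorem 5.2.** Fix $f$. Let $n=n(m)$ be polynomial-time computable, with $2m\le n(m)\le m^{O(1)}$ and $m/n(m)\to\rho_*$. Let $\alpha=\alpha(m)\le1$ satisfy $(1-\alpha)\sqrt m\to t_*<\infty$. For every $\varepsilon>0$, it is NP-hard to distinguish rational pools of $n(m)$ points with
$$\mathrm{OPT}\le(\theta(\rho_*,t_*)+\varepsilon)\,\mathrm{RAND}$$
from those with $\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{RAND}$.

Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm satisfies Theorem 5.1 with $\theta+\varepsilon$ in place of $\theta-\varepsilon$, for any $\delta>0$.

For the linear kernel, the same construction hides the entire error.

**Theorem 5.3.** For every $\varepsilon>0$, given $v_1,\dots,v_n\in\mathbb Q^n$ of norm at most $1$, it is NP-hard to distinguish the following cases:

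- $\sum_iy_iv_i=0$ for some $y\in\{\pm1\}^n$;
- $\|\sum_iy_iv_i\|^2\ge(1-\varepsilon)n$ for every $y\in\{\pm1\}^n$.

Consequently, it is NP-hard to distinguish whether the least operator norm of $\operatorname{Cov}(\sum_iy_iv_i)$ over mean-zero random signings is $0$ or at least $1-\varepsilon$.

Both constants are optimal. Independent signs give expected squared norm at most $n$, and the Gram–Schmidt walk gives covariance norm at most $1$ [10].

## 6 Choice of Kernel and Trade-off Parameter

Formula (4) gives the following thresholds.

| Kernel | $f(r)$ | $t=0$, any $\rho$ | $t=1$, $\rho\to0$ | $t=1$, $\rho=0.2$ |
|---|---|---|---|---|
| Gaussian | $e^{-r}$ | $\frac{e-2}{e-1}\approx0.418$ | $1-\frac1e\approx0.632$ | $0.663$ |
| Laplace | $e^{-\sqrt r}$ | $0.709$ | $1-\frac1{2e}\approx0.816$ | $0.832$ |
| Inverse multiquadric | $(1+r)^{-1/2}$ | $0.396$ | $0.823$ | $0.850$ |

With the tuning of [1] and a small sampling fraction,
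$$\theta(0,1)=1-\kappa_1=1-\int se^{-s}\,d\nu(s)\ \ge\ 1-1/e .$$
Equality holds only for $f(r)=e^{-r}$. At this tuning, the Gaussian kernel with the median bandwidth is therefore the kernel in our class that can hide the largest advantage.

## 7 Conclusion

We have determined how good the optimal subset must be for an efficient algorithm to be guaranteed to beat random sampling on $\alpha$-MMD. The threshold depends on the kernel only through its value and slope at the median distance. For the configuration used by RDSS at small sampling fractions, it equals $1-1/e$.

## References

[1] Q. Shao, J. Kang, Q. Chen, Z. Li, H. Xu, Y. Cao, J. Liang, J. Wu. Enhancing semi-supervised learning via representative and diverse sample selection. NeurIPS, 2024. arXiv:2409.11653.

[2] Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI, 2010.

[3] L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. arXiv:2101.07564.

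[4] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842.

[5] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML, 2025. arXiv:2502.12063.

[6] S. Joshi, R. V. Kommaraju, J. M. Phillips, S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. arXiv:1001.0591.

[7] N. Kirk. A Bayesian approach to low-discrepancy subset selection. arXiv:2602.14607.

[8] M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. SODA, 2011.

[9] P. Zhang. Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658.

[10] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. arXiv:1911.03071.

[11] J. Håstad, S. Venkatesh. On the advantage over a random assignment. *Random Structures & Algorithms*, 2004.

[12] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.

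[13] J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.

[14] M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.

[15] S. Arora, E. Berger, E. Hazan, G. Kindler, M. Safra. On non-approximability for quadratic programs. FOCS, 2005.

[16] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.

[17] N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.

[18] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.

## A Rounding Algorithm

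*Proof of Lemma 4.1.* Let $Q(w)=\sum_iw_i(1-w_i)\le M$, and let $r$ be the current number of fractional coordinates.

Suppose $r\ge4$. The vectors supported on these coordinates and orthogonal to $\mathbf 1,\beta,g$ form a subspace of codimension at most $3$ in $\mathbb R^r$. The corresponding submatrix of $B$ has trace zero and is $\succeq-I$, so its trace on this subspace is at most $3$. The subspace therefore contains a unit vector $h$ with $h^\top Bh\le3/(r-3)$.

For $\zeta\ge3/(r-3)$, the function $\Phi+\zeta Q$ is concave along $h$. Move to the better endpoint of the feasible segment through $w$ in direction $h$. This does not increase $\Phi+\zeta Q$, and it decreases $r$.

Use $\zeta=M^{-1/2}$ while $r\ge3+3\sqrt M$. At the end of this phase, $\Phi$ has increased by at most $\sqrt M$, and $Q\le r/4\le\frac32\sqrt M$.

Then use $\zeta=3$. When $r\in\{2,3\}$, take $h$ to be the normalized difference of two fractional coordinate vectors, for which $h^\top Bh\le1$. The case $r=1$ cannot occur, because the coordinate sum is an integer. The second phase increases $\Phi$ by at most $\frac92\sqrt M$.

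The values $\beta^\top w$ and $g^\top w$ change only once $r\le3$, so each changes by at most $3$. ∎

## B Technical Lemmas

### B.1 Pools on Which the Algorithm Makes No Progress

Throughout this subsection, fix a sequence of instances with
$$m\to\infty,\qquad n\ge2m,\qquad \rho\to\rho_*,\qquad t\to t_*<\infty,\qquad \mathrm{ALG}\ge\mathrm{RAND}-o(m).\tag{5}$$
Asymptotic notation refers to this sequence. Scale each pool so that $\sigma^2=2$.

**Lemma B.1.**

1. We have $\min_{\mathcal P_m}\Psi^+\ge\Psi^+(\rho\mathbf 1)-o(m)$ and $\frac1n\sum_i\beta_i^2\to0$.
2. One can choose $M$ in Step 2 so that, with $\mu_T=\frac1M\sum_{i\in T}\phi_i$,
$$\sum_{i\in T}\beta_i^2=o(M),\qquad \|B_T\|_*=o(M),\qquad \|\mu_T-\mu\|^2=O(1/M).$$
Moreover, $T=[n]$ eventually if $\rho_*>0$, and $\lambda\to0$ if $\rho_*=0$.

*Proof.* By (3) and (5), all candidates satisfy $\Psi(w)\ge\mathrm{RAND}-o(m)$, uniformly. Since $\Psi^+\ge\Psi$, the same bound holds for $\min\Psi^+$. By (1) and (2),
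$$\Psi^+(\rho\mathbf 1)=\mathrm{RAND}-m(1-\rho)\,\frac1n\sum_i\beta_i^2+O(1).$$
This proves part 1.

For every $M$, Lemma 4.1 and (2) give $|\beta^\top\mathbf 1_T|\le3$ and
$$\Big\|\sum_Tu_i\Big\|^2\le M\Big(1-\frac Mn\Big)(1-\overline K)+6\sqrt M,\qquad
\sum_T\|u_i\|^2=M(1-\overline K)-\sum_T\beta_i^2+O(1).$$
The bound on $\mu_T-\mu$ follows. Using $\lambda^2M(1-M/n)+\lambda(1-\lambda)M=m(1-\rho)$, we also get
$$\frac12\sum_\pm\Psi\big(\lambda(\mathbf 1_T\pm z)\big)
=\Psi(\lambda\mathbf 1_T)+\lambda^2z^\top B_Tz
\le\mathrm{RAND}+O(\sqrt m)-\frac\lambda2\sum_T\beta_i^2+\lambda^2z^\top B_Tz .$$
Hence there is a positive sequence $\eta\to0$ such that, for all $M$ and $j$,
$$\frac\lambda2\sum_T\beta_i^2-\lambda^2z^\top B_Tz\le\eta m.\tag{6}$$

Choose $M=\min(n,\lceil2\eta^{-1/2}\rceil m)$. Then $\eta/\lambda\to0$, and the last sentence of the lemma holds. Taking $j=0$ in (6) gives $\sum_T\beta_i^2\le2\eta M$.

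Fix $c>0$, and let $j$ be the number of eigenvalues of $B_T$ below $-c$. A vertex of $Z\cap[-1,1]^T$ has at least $\dim Z\ge j-2$ coordinates equal to $\pm1$. So (6) gives $c(j-2)\le(\eta/\lambda)M$, and $j=o(M)$.

Since $B_T\succeq-I$, its negative eigenvalues have total magnitude at most $cM+o(M)$. Its trace is zero and $c$ is arbitrary, so $\|B_T\|_*=o(M)$. ∎

Fix this choice of $M$, $T$ and $\lambda$.

**Lemma B.2 (Rigidity).** We have $\overline K\to\kappa_0$. After translating the pool and enlarging the ambient space, there are a set $T'\subset T$ with $|T\setminus T'|=o(M)$ and orthonormal vectors $(\mathbf e_i)_{i\in T'}$ such that
$$\max_{i\in T'}\|x_i-\mathbf e_i\|\to0 .$$

*Proof.* Let $C=\frac1n\sum_iu_i\otimes u_i$ and $C_T=\frac1M\sum_Tu_i\otimes u_i$. Then $\|C\|_F\le1$ and $\|C_T\|_F^2\le(M+\|B_T\|_*^2)/M^2\to0$. By Lemma 4.1,
$$\frac1{n^2}\sum_{i,j}\langle u_i,u_j\rangle^2=\frac1n\sum_ig_i\le\frac1M\sum_Tg_i+\frac3M=\langle C_T,C\rangle+\frac3M\to0 .$$
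We have
$$K_{ij}=\overline K+a\beta_i+a\beta_j+\beta_i\beta_j+\langle u_i,u_j\rangle ,$$
so Lemma B.1(1) gives $n^{-2}\sum_{i,j}(K_{ij}-\overline K)^2\to0$. As $\kappa_0$ is a median of the off-diagonal entries, $\overline K\to\kappa_0$.

To pass from kernel values to distances, we use the factorization norm
$$\gamma_2(A)=\inf\Big\{\max_i\|p_i\|\max_j\|q_j\|:\ A_{ij}=\langle p_i,q_j\rangle\Big\}.$$
It dominates the absolute value of every entry. It is submultiplicative under the entrywise product $\circ$, as one sees by tensoring factorizations. For an $r\times r$ matrix, $\|A\|_*\le r\gamma_2(A)$.

Let $|B_T|=(B_T^2)^{1/2}$, which has trace $o(M)$. By Markov's inequality, we can discard $o(M)$ indices so that $|B_T|_{ii}\to0$ and $\beta_i\to0$ uniformly on the remaining set $T'$. The factorization
$$B_T=|B_T|^{1/2}\operatorname{sgn}(B_T)\,|B_T|^{1/2}$$
gives $\gamma_2(B_{T'})\le\max_{i\in T'}|B_T|_{ii}\to0$. Therefore the matrix
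$$\Delta_{ij}=\overline K-\kappa_0+a\beta_i+a\beta_j+\beta_i\beta_j+B_{ij}\qquad(i,j\in T')$$
has $\gamma_2(\Delta)\to0$. Off the diagonal, $\Delta_{ij}=K_{ij}-\kappa_0$.

Since $f'(1)\ne0$, there is a convergent expansion $f^{-1}(\kappa_0+\zeta)=1+\sum_{l\ge1}c_l\zeta^l$ near $\zeta=0$. By submultiplicativity, $\gamma_2(\sum_lc_l\Delta^{\circ l})\to0$. Let $A$ be this sum with its diagonal set to zero. Then $\|A\|_*=o(M)$, and
$$D:=\big(\tfrac12\|x_i-x_j\|^2\big)_{i,j\in T'}=\mathbf 1\mathbf 1^\top-I+A .$$

Move the centroid of $T'$ to the origin, and let $P$ be the projection onto $\mathbf 1^\perp$. The Gram matrix of these points is $G=-PDP=P-PAP$. Thus $\|G-I\|_*=o(M)$.

By polar decomposition, the matrix with columns $x_i$, $i\in T'$, equals $UG^{1/2}$, where $U$ has orthonormal columns $\mathbf e_i$. Since $(\sqrt s-1)^2\le|s-1|$ for $s\ge0$,
$$\sum_{T'}\|x_i-\mathbf e_i\|^2=\|G^{1/2}-I\|_F^2\le\|G-I\|_*=o(M).$$
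Discarding another $o(M)$ indices completes the proof. ∎

Now let $S$ be any sequence of $m$-subsets with $J(S)=O(m)$, and put $y=\mathbf 1_S-\rho\mathbf 1$. Then
$$J(S)=y^\top Ky+2\tau a\,\beta^\top y+\tau^2\overline K.\tag{7}$$
The triangle inequality gives $y^\top Ky\le(\sqrt{J(S)}+\tau a)^2=O(m)$.

The next lemma shows that $S$ cannot gain through the middle term of (7). At small sampling fractions, it also rules out the use of many points of atypical norm.

**Lemma B.3.** We have $\tau a\,\beta^\top y\ge-o(m)$. If $\rho_*=0$, then after discarding $o(m)$ elements of $S$, the rest satisfy $\|x_i\|\to1$ uniformly.

*Proof.* Let $v\perp\mathbf 1$ satisfy $v^\top Kv=O(m)$ and $\rho\mathbf 1+v/2\in\mathcal P_m$. For $0<\zeta\le1/2$,
$$\Psi^+(\rho\mathbf 1+\zeta v)-\Psi^+(\rho\mathbf 1)
=\zeta\Big[2\tau a\,\beta^\top v+(1-2\rho)\sum_i\|u_i\|^2v_i\Big]+\zeta^2v^\top Kv .$$
By Lemma B.1(1), the left side is at least $-o(m)$. Since $\zeta$ can be an arbitrarily small constant, the bracket is at least $-o(m)$. Using (2) and $(\beta^\top v)^2\le v^\top Kv$, we obtain
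$$2\tau a\,\beta^\top v\ge(1-2\rho)\sum_i\beta_i^2v_i-o(m).\tag{8}$$
For $v=y$, the sum equals $\sum_S\beta_i^2-o(m)$. This proves the first claim.

Now let $\rho_*=0$, and suppose that $\sum_S\beta_i^2\ge cm$ along a subsequence, for some $c>0$. The mean of $\beta$ over $S$ is $\bar\beta=\beta^\top y/m=O(m^{-1/2})$. Put $h_i=\beta_i-\bar\beta$ on $S$ and $h_i=0$ elsewhere. Then $h\perp\mathbf 1$, and eventually $\beta^\top h\ge cm/2$. The vector
$$v=y-\frac{\beta^\top y}{\beta^\top h}\,h$$
differs from $y$ only on $S$, by $O(m^{-1/2})$ in each coordinate. It therefore satisfies the hypotheses of (8). But $\beta^\top v=0$, so (8) gives $0\ge(c-o(1))m$, a contradiction.

Thus $\sum_S\beta_i^2=o(m)$. After discarding $o(m)$ elements of $S$, we have uniformly
$$\langle\phi_i,\mu\rangle=\overline K+a\beta_i\to\kappa_0.\tag{9}$$

By Lemmas B.1 and B.2 and the continuity of $f$ at $0$, the vector $\mu$ is within $o(1)$ of the average of $\phi(\mathbf e_j)$ over $T'$. For any $x$, put $r=(\|x\|^2+1)/2$ and $b_j=\langle x,\mathbf e_j\rangle/r$. Then
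$$\tfrac12\|x-\mathbf e_j\|^2=r(1-b_j),\qquad \sum_jb_j^2\le1 .$$
All but $\sqrt M$ indices have $|b_j|\le M^{-1/4}$. For these, $|f(r(1-b_j))-f(r)|\le|\log(1-b_j)|$, because $r|f'(r)|\le1$. Hence, uniformly in $x$,
$$\langle\phi(x),\mu\rangle=f\big((\|x\|^2+1)/2\big)+o(1).$$
Since $f$ is strictly decreasing, (9) implies $\|x_i\|\to1$. ∎

**Lemma B.4 (The nonlinear terms cannot be cancelled).** Let $\tilde y=\mathbf 1_S-\lambda\mathbf 1_T$ and $K^{(s)}_{ij}=e^{-s\|x_i-x_j\|^2/2}$. For every fixed $s>0$,
$$\liminf\frac{\tilde y^\top K^{(s)}\tilde y}{m}\ge(1-\rho_*)F(s),\qquad F(s)=1-e^{-s}-se^{-s}.$$

*Proof.* Constants may depend on $s$. Put $\omega(x)=e^{-s\|x\|^2/2}$ and $H(r)=e^r-1-r$, so that
$$0\le H(r)\le r^2e^{|r|}/2 .$$
The Gaussian kernel has the feature map
$$\phi_s(x)=\omega(x)\bigoplus_{l\ge0}\sqrt{s^l/l!}\;x^{\otimes l}.$$

*Case $\rho_*>0$.* Here $T=[n]$, $\tilde y=y$ and $n=O(m)$. For $i\in T'$, let $\chi_i$ be the part of $\phi_s(\mathbf e_i)$ of degree at least $2$. These vectors are orthogonal and have squared norm $F(s)$. They satisfy
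$$0\le\langle\chi_i,\phi_s(x)\rangle=e^{-s/2}\omega(x)H(s\langle\mathbf e_i,x\rangle)\le\tfrac{s^2}2\,\omega(x)e^{s\|x\|}\langle\mathbf e_i,x\rangle^2 .$$
By Bessel's inequality, the sum over $i$ is $O(1)$, uniformly in $x$. For $x=x_j$ with $j\in T'$, the term $i=j$ is $F(s)+o(1)$, and the other terms sum to $O(\|x_j-\mathbf e_j\|^2)=o(1)$.

Let $\chi=\sum_{T'}y_i\chi_i$. Since $|y_i|\le1$, both $\|\chi\|^2$ and $\langle\chi,\sum_jy_j\phi_s(x_j)\rangle$ equal $F(s)\|y\|^2+o(m)$. The claim follows from Cauchy–Schwarz and $\|y\|^2=m(1-\rho)$.

*Case $\rho_*=0$.* Pass to a subsequence attaining the lower limit. We may assume $\tilde y^\top K^{(s)}\tilde y=O(m)$.

We first remove the few directions in which $T$ is concentrated. Put
$$\tilde\omega(x)=\omega(x)e^{2s\|x\|},\qquad W=\sum_{j\in T}\tilde\omega(x_j)x_jx_j^\top .$$
The function $\tilde\omega(x)\|x\|^2$ is bounded. So Lemma B.2 gives $W=c\sum_{T'}\mathbf e_j\mathbf e_j^\top+W'$, where $c=e^{3s/2}$ and $\|W'\|_*\le\eta M$ for some positive $\eta\to0$.

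Set $\Lambda=(\sqrt\eta+\sqrt\lambda)/\lambda$, so that $\Lambda\to\infty$ and $\lambda\Lambda\to0$. Let $\Pi$ project onto the eigenvectors of $W$ with eigenvalue above $\Lambda$, and let $q$ be its rank. Then
$$\Lambda q\le\operatorname{tr}(\Pi W)\le cq+\eta M .$$
Eventually $q\le2\eta M/\Lambda\le2\sqrt\eta\,m$. It follows that $q=o(m)$ and $\lambda\operatorname{tr}(\Pi W)=o(m)$.

Write $x'=\Pi x$ and $x''=x-x'$. The degree-two component of the feature map gives $\|\sum_i\tilde y_i\omega(x_i)x_ix_i^\top\|_F=O(\sqrt m)$. Pairing this matrix with $\Pi$ yields
$$\sum_{i\in S}\omega(x_i)\|x_i'\|^2\le\lambda\operatorname{tr}(\Pi W)+O(\sqrt{qm})=o(m).$$
Together with Lemma B.3, this gives $S'\subset S$ of size $m-o(m)$ on which $\|x_i'\|\to0$ and $\|x_i''\|\to1$ uniformly.

Now define
$$k^\circ(x,z)=\omega(x)\omega(z)\,e^{s\langle x',z'\rangle}H(s\langle x'',z''\rangle).$$
This kernel is positive semidefinite and pointwise nonnegative. The Gaussian kernel minus $k^\circ$ equals $\omega(x)\omega(z)e^{s\langle x',z'\rangle}(1+s\langle x'',z''\rangle)$, which is also positive semidefinite. If $\psi_i$ are feature vectors for $k^\circ$, then
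$$\tilde y^\top K^{(s)}\tilde y\ge\Big\|\sum_j\tilde y_j\psi_j\Big\|^2 .$$

For $\|x\|\le2$ we have $k^\circ(x,z)\le\frac{s^2}2\tilde\omega(z)\langle x'',z\rangle^2$. So for $i\in S'$,
$$\sum_{j\in T}k^\circ(x_i,x_j)\le\tfrac{s^2}2\,x_i''^\top Wx_i''\le2s^2\Lambda .$$
Let $\psi=\sum_{S'}\psi_i$. Pointwise nonnegativity gives
$$\|\psi\|^2\ge\sum_{S'}k^\circ(x_i,x_i)=(F(s)+o(1))m,\qquad
\Big\langle\psi,\sum_j\tilde y_j\psi_j\Big\rangle\ge\|\psi\|^2-2s^2\lambda\Lambda m .$$
Since $\lambda\Lambda\to0$ and $F(s)>0$, Cauchy–Schwarz gives $\|\sum_j\tilde y_j\psi_j\|\ge\|\psi\|-o(\sqrt m)$. This proves the claim. ∎

### B.2 Ingredients of the Reduction

A Label Cover instance consists of a biregular bipartite graph with sides $\mathcal U,\mathcal W$, an alphabet $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge. A labeling satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$.

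**Lemma B.5 ([19, 20]).** For every $\zeta>0$ there is a finite alphabet for which it is NP-hard to distinguish instances where some labeling satisfies every edge (YES) from instances where every labeling satisfies at most a fraction $\zeta$ of the edges (NO).

**Lemma B.6.** Fix $\zeta>0$ and a rational $p\in(0,1)$. From an instance of Lemma B.5 one can compute in polynomial time a rational subspace $V\subset\mathbb R^N$, with $V\perp\mathbf 1$ and $pN$ an integer, such that:

- in the YES case, $V$ contains $\mathbf 1_Y-p\mathbf 1$ for some $Y\subset[N]$ of size $pN$;
- in the NO case, $\|v\|^2\le2\zeta N\|v\|_\infty^2$ for every $v\in V$.

The dimension $N$ can be made larger than any prescribed constant.

*Proof.* Write $p=b/q$, and let $\chi(j)=\mathbf 1\{j\le b\}-p$ for $j\in[q]$. Assign a vector $c_z\in\mathbb R^\Sigma$ to each vertex $z$, subject to the linear constraints
$$c_w(l)=\sum_{i\in\pi_{uw}^{-1}(l)}c_u(i)\qquad\text{for all edges }uw\text{ and all }l\in\Sigma .$$
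Associate with $z$ the table of the function
$$(j_i)_{i\in\Sigma}\longmapsto\sum_ic_z(i)\chi(j_i)\qquad\text{on }[q]^\Sigma .$$
Concatenate these tables, listing each $u\in\mathcal U$ once and each $w\in\mathcal W$ exactly $\lceil|\mathcal U|/\zeta\rceil$ times. Let $V$ be the space of resulting vectors. Repeating all coordinates increases $N$ if needed.

Each table has mean zero and mean square $p(1-p)\|c_z\|^2\le\|c_z\|^2/4$. Its maximum minus its minimum equals $\|c_z\|_1$.

In the YES case, take $c_z$ to be the indicator of the label of $z$. The resulting vector has entries in $\{1-p,-p\}$ and mean zero, as required.

In the NO case, let $\|v\|_\infty\le1$. Then $\|c_z\|_1\le2$ for every $z$. Label the vertices independently, giving $z$ the label $i$ with probability at least $|c_z(i)|/2$. The edge $uw$ is satisfied with probability at least
$$\frac14\sum_i|c_u(i)|\,|c_w(\pi_{uw}(i))|\ge\frac14\|c_w\|^2 .$$
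By regularity, the average of $\|c_w\|^2/4$ over $\mathcal W$ is at most $\zeta$. The tables of $\mathcal U$ occupy at most a fraction $\zeta$ of the coordinates. Hence $\|v\|^2\le2\zeta N$. ∎

Next we embed a subspace in the null space of an almost orthonormal family. Put $L=N^6$ and $n_0=NL$, and split $[n_0]$ into $N$ blocks of size $L$. For $y\in\mathbb R^{n_0}$, let $\hat y\in\mathbb R^N$ be its vector of block averages.

**Lemma B.7.** Let $\Pi$ be the orthogonal projection onto a rational subspace $V'\subset\mathbb R^N$. One can compute in polynomial time a rational $n_0\times n_0$ matrix $R$ such that, with $E=R^\top R-I$:

1. every entry of $E$ has absolute value at most $N^{-4}$;
2. $Ry=0$ whenever $y$ is constant on blocks and $\hat y\in V'$;
3. if $\|y\|_\infty\le1$ and $y^\top Ey<0$, then $\|\Pi\hat y\|_\infty\le2$ and $-y^\top Ey\le L\|\Pi\hat y\|^2$.

*Proof.* Take
$$R=I+\big(N(I-\Pi)-I\big)\otimes\tfrac1L\mathbf 1\mathbf 1^\top .$$
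It acts as the identity on vectors with zero block averages and as $N(I-\Pi)$ on block-constant vectors. Thus
$$E=\big(N^2(I-\Pi)-I\big)\otimes\tfrac1L\mathbf 1\mathbf 1^\top ,$$
and parts 1 and 2 follow. Also,
$$-y^\top Ey=L\big(\|\hat y\|^2-N^2\|\hat y-\Pi\hat y\|^2\big)\le L\|\Pi\hat y\|^2 .$$
If the left side is positive and $\|y\|_\infty\le1$, then $\|\hat y-\Pi\hat y\|^2<1/N$. Hence $\|\Pi\hat y\|_\infty\le2$. ∎

## C Proof of Theorems

*Proof of Theorem 5.1.* If the theorem fails, there is a sequence of instances satisfying (5) and $\mathrm{OPT}\le(\theta(\rho,t)-\varepsilon)\mathrm{RAND}$. Let $S$ be optimal, so that $J(S)=O(m)$.

The vectors $\sum_iy_i\phi_i$ and $\sum_i\tilde y_i\phi_i$ differ by $m(\mu_T-\mu)$. By Lemma B.1, this is eventually zero if $\rho_*>0$, and has squared norm $O(\lambda m)=o(m)$ if $\rho_*=0$. So $y^\top Ky=\tilde y^\top K\tilde y+o(m)$.

Since $K=\int K^{(s)}d\nu(s)$, Lemma B.4 and Fatou's lemma give
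$$\liminf\frac{y^\top Ky}m\ge(1-\rho_*)\int F\,d\nu=(1-\rho_*)(1-\kappa_0-\kappa_1).$$
By (7) and Lemmas B.2 and B.3,
$$\liminf\frac{\mathrm{OPT}}m\ge t_*^2\kappa_0+(1-\rho_*)(1-\kappa_0-\kappa_1).$$
By (1) and Lemma B.2,
$$\frac{\mathrm{RAND}}m\to t_*^2\kappa_0+(1-\rho_*)(1-\kappa_0).$$
Hence $\liminf\mathrm{OPT}/\mathrm{RAND}\ge\theta(\rho_*,t_*)$, a contradiction. ∎

*Proof of Theorem 5.2.* Fix a rational $p\in(\rho_*,1)$ and $\zeta>0$, to be chosen at the end. Take $V$ from Lemma B.6, and apply Lemma B.7 to $V'=V+\operatorname{span}(\mathbf 1)$.

Set $m=pn_0$ and $n=n(m)$. For large $N$ we have $\rho<p$, so $n>n_0$. The pool consists of the columns of $R\oplus I_{n-n_0}$. Its Gram matrix is $I+E$, with $E$ extended by zeros. The construction takes polynomial time. Asymptotic notation below refers to $N\to\infty$.

*Expansion of the objective.* Put $\xi=N^{-4}$. For $i\ne j$,
$$\tfrac12\|x_i-x_j\|^2=1+\tfrac12(E_{ii}+E_{jj})-E_{ij}.$$
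The median therefore satisfies $\sigma^2/2=1+\varsigma$ with $|\varsigma|\le2\xi$. Taylor's theorem gives
$$K_{ij}=\kappa_0+\kappa_1\big(E_{ij}-\tfrac12(E_{ii}+E_{jj})+\varsigma\big)+O(\xi^2)\qquad(i\ne j).$$
For $i=j$, the right side is $\kappa_0+O(\xi)$, whereas $K_{ii}=1$.

For any $m$-set $S$, the vector $y=\mathbf 1_S-\rho\mathbf 1$ has $\sum_iy_i=0$, $\|y\|_1\le2m$ and $\|y\|^2=m(1-\rho)$. Hence
$$y^\top Ky=(1-\kappa_0)m(1-\rho)+\kappa_1y^\top Ey+O(m\xi+m^2\xi^2).$$
Also $\langle\phi_i,\mu\rangle=\kappa_0+(1-\kappa_0)/n+O(\xi)$ for every $i$. So $\overline K\to\kappa_0$, and the middle term of identity (7) is $O(m^{3/2}\xi)$. Since $m\le N^7$, all these errors are $o(m)$. Uniformly in $S$,
$$J(S)=\mathrm{RAND}+\kappa_1y^\top Ey+o(m),\qquad
\frac{\mathrm{RAND}}m\to t_*^2\kappa_0+(1-\rho_*)(1-\kappa_0).\tag{10}$$
Let $y_0$ denote the restriction of $y$ to the first $n_0$ coordinates.

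*YES case.* Let $S$ be the union of the blocks indexed by $Y$. Then $|S|=m$, and $y_0$ is block-constant with $\hat y_0=\mathbf 1_Y-\rho\mathbf 1\in V'$. By Lemma B.7(2),
$$-y^\top Ey=\|y_0\|^2\ge n_0p(1-p)=m(1-p).\tag{11}$$

*NO case.* Let $S$ be arbitrary, and let $\bar y$ be the mean of $y_0$. If $y^\top Ey<0$, Lemma B.7(3) gives $\Pi\hat y_0=\bar y\mathbf 1+v$, with $v\in V$ and $\|v\|_\infty\le3$. By Lemma B.6,
$$-y^\top Ey\le n_0(\bar y^2+18\zeta)=m\,\frac{\bar y^2+18\zeta}p.\tag{12}$$
This bound is trivial when $y^\top Ey\ge0$.

We have $-\rho\le\bar y\le p$, so $|\bar y|\le p$. Since $\sum_iy_i=0$, we also have $|\bar y|\le(n-n_0)/n_0=p/\rho-1$. Use the first bound if $\rho_*=0$ and the second if $\rho_*>0$. In both cases, $\limsup\max_S\bar y^2/p$ tends to $0$ as $p\downarrow\rho_*$.

Choose $p$ close to $\rho_*$, then $\zeta$ small, and then $N$ large. By (10) and (11), YES instances have $\mathrm{OPT}\le(\theta(\rho_*,t_*)+\varepsilon)\mathrm{RAND}$. By (10) and (12), NO instances have $\mathrm{OPT}\ge(1-\varepsilon)\mathrm{RAND}$. ∎

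*Proof of Theorem 5.3.* Use Lemma B.6 with $p=1/2$ and Lemma B.7 with $V'=V$. Let $v_1,\dots,v_{n_0}$ be the columns of $R/(1+N^{-4})$. They have norm at most $1$.

In the YES case, the block-constant sign vector with block averages $2\mathbf 1_Y-\mathbf 1$ lies in the null space of $R$. In the NO case, the two lemmas give
$$\|Ry\|^2=n_0+y^\top Ey\ge(1-8\zeta)n_0$$
for every sign vector $y$. Taking $\zeta$ small and $N$ large proves the first assertion.

For the second, in the YES case choose uniformly between a zero-sum signing and its negative. The covariance is then zero. In the NO case, every mean-zero random signing has an $n_0\times n_0$ covariance matrix of trace at least $(1-\varepsilon)n_0$. Its operator norm is therefore at least $1-\varepsilon$. ∎

## D Limitations

The results concern the selection criterion and do not bound the accuracy of a model trained afterwards. The hard pools have dimension equal to their size, so they do not conflict with the gains of thinning in low dimension.

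Theorem 5.1 gives no explicit value of $\delta$, and the optimal approximation ratio remains undetermined. Algorithm 1 is much slower than GKHR, and we do not know whether GKHR attains the same threshold.
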